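# SHARP EXPONENTS FOR IMPROPER EFFICIENCY IN POLYHEDRAL MULTIOBJECTIVE OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuhn-Tucker conditions with positive weights characterize the properly efficient solutions of linear-convex multiobjective control problems. We study how far this theory extends to all efficient solutions. The system is time-invariant with $m$ states, the initial and control sets are polytopes, and the costs are convex and piecewise affine, with running costs of the form $\langle a,x\rangle+\phi(u)$.

All efficient solutions satisfy Geoffrion's inequality, with a common constant, once the loss is raised to a power $1/N$. We find the least $N$ for any given numbers of states, controls and objectives; it can be $2^m$. If the terminal costs are affine, weights whose ratios are at least $\tau$ reach every efficient solution to within $O(\tau^{1/m})$, and this rate is sharp. With nonsmooth terminal costs and two objectives, the sharp rate for the objective values is $\tau^{1/(N-1)}$, where $N$ can be $3^{(m+1)/3}$. An example shows that no power estimate holds if the running cost may be nonsmooth in the state.

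*Key Words and Phrases:* Multiobjective optimal control, Improperly efficient solution, Hölder error bound, Kuhn-Tucker weights, Singular control.

## 1. Introduction

We consider the following problem, with $k\ge2$ objectives, state $x(t)\in R^m$ and control $u(t)\in R^n$.

$$
\begin{aligned}
(LMP):\quad \textit{Minimize}:\quad& F_i(x,u):=\int_0^1G_i(x(t),u(t))dt+g_i(x(1)),\quad i=1,\dots,k\\
\textit{subject to}:\quad&\dot x(t)=Ax(t)+Bu(t)+b,\quad u(t)\in U\quad a.e.,\qquad x(0)\in D.
\end{aligned}
$$

Except in Section 5, two hypotheses are imposed.

(H1): $A$, $B$, $b$ are constant, and $D$, $U$ are nonempty compact convex polytopes.

(H2): $G_i(x,u)=\langle a_i,x\rangle+\phi_i(u)$, and each $\phi_i$ and $g_i$ is a maximum of finitely many affine functions.

Let $\Omega$ be the set of admissible processes $w=(x,u)$, with the distance $\|w-w'\|:=|x(0)-x'(0)|+\|u-u'\|_{L^1}$. Each $F_i$ is convex, bounded and Lipschitz on $\Omega$. Write $F=(F_1,\dots,F_k)$, $a^\pm=\max\{\pm a,0\}$ and

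$$
\mathrm{gain}(w_*,w):=\max_i(F_i(w_*)-F_i(w))^+,\qquad \mathrm{loss}(w_*,w):=\max_i(F_i(w)-F_i(w_*))^+.
$$

DEFINITION 1.1. A process $w_*\in\Omega$ is *efficient* if no $w\in\Omega$ has zero loss and positive gain. It is *properly efficient* (Geoffrion (1968)) if there is $K>0$ with $\mathrm{gain}(w_*,w)\le K\,\mathrm{loss}(w_*,w)$ for all $w\in\Omega$.

DEFINITION 1.2. For $0<\tau\le1$, $\Omega_\tau$ is the set of processes that minimize $\sum_i\lambda_iF_i$ on $\Omega$ for some weights with $\min_i\lambda_i\ge\tau\max_i\lambda_i>0$.

Shao and Tsujioka (2000, Theorem 4.1) characterized proper efficiency in linear-convex problems by Kuhn-Tucker conditions with positive weights. For $(LMP)$, their conditions hold with the weights $\lambda$ exactly when the process minimizes $\sum\lambda_iF_i$. They therefore describe $\bigcup_\tau\Omega_\tau$.

In finite-dimensional linear programming every efficient solution is proper (Isermann (1974)). This fails for $(LMP)$, so two questions arise. How badly can Geoffrion's inequality fail at an efficient solution? How small must the weights be for the Kuhn-Tucker conditions to come close to that solution? The theorem of Arrow, Barankin and Blackwell (1953) gives density of the corresponding objective values, but no rate.

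The answers involve the integer

$$
N(m,s,\rho):=\max\Big\{q_1\cdots q_h:\ 0\le h\le s,\ \ q_j\in\{2,3,\dots\},\ \ \sum_{j=1}^h q_j\le m+\min\{h,\rho\}\Big\},
$$

where the empty product is 1. It never exceeds $2^m$, and it equals $2^m$ if $s,\rho\ge m$. Also $N(m,1,1)=m+1$, while $N(m,s,1)=3^{(m+1)/3}$ if $(m+1)/3$ is an integer not exceeding $s$. Under (H1) and (H2) we prove the following.

1. All efficient solutions satisfy $\mathrm{gain}\le C\,\mathrm{loss}^{1/N}$ with one constant $C$ and $N=N(m,n,k-1)$. The exponent is optimal for all $m,n,k$. We also find the optimal exponents for affine terminal costs and for Mayer problems.
2. If the $g_i$ are affine, all efficient solutions lie within $C\tau^{1/m}$ of $\Omega_\tau$. This exponent is optimal.
3. For general $g_i$, all efficient objective values lie within $C\tau^{1/(N-1)}$ of $F(\Omega_\tau)$. This exponent is optimal for $k=2$. For $k\ge3$ we give a lower bound, which need not match.

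The closest results we know in control theory are the power-type convexity estimates for reachable sets of Veliov (1987) and Colombo and Nguyen (2013), and the Hölder regularity theorem of Quincampoix and Veliov (2013). They use rank conditions that exclude singular controls, and for time-invariant systems the orders involved are at most $m$. We assume no rank condition, and several orders can then multiply. Even for Mayer problems, $N(m,s,0)>m$ as soon as $m\ge5$ and $s\ge2$.

Our main tool is a Hölder analogue of the bound of Hoffman (1952), uniform in the right-hand side. Its proof uses successive supporting functionals, as in Olech (1966) and in the facial reduction of Borwein and Wolkowicz (1981). The multiplication of exponents along such a reduction, and examples built from chained inequalities, are known in conic programming; see Sturm (2000), Lindstrom, Lourenço and Pong (2023), and Nishijima, Li and Lourenço (2026). Hölder forms of efficiency occur as hypotheses in the stability theory of Bednarczuk (2007). To our knowledge, the exact exponents for control problems and their uniformity over the efficient set are new.

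Section 2 contains three lemmas on polytopes and analytic curves. Section 3 treats Geoffrion's inequality, also under inequality constraints. Section 4 treats approximation by positive weights. Section 5 shows that the hypotheses on time and state dependence are needed.

## 2. Preliminaries

We call a finite set $E$ of vectors a *test set* for a polytope $W$ if there is a Borel map $W\times W\ni(v,v')\mapsto\alpha\in[0,1]^E$ such that

$$
v'-v=\sum_{e\in E}\alpha_ee,\qquad v+\sum_{e\in E}\beta_ee\in W\quad\text{whenever }0\le\beta\le\alpha. \tag{2.1}
$$

The first lemma is a form of the conformal decomposition of Rockafellar (1969).

LEMMA 2.1. *Every polytope $W$ has a test set. If two linear forms have the same sign ($+$, $-$ or $0$) at each element of a test set, then they have the same minimizers on $W$.*

PROOF. Write $W=\{v:\langle h_i,v\rangle\le\eta_i\text{ for all }i\}$. Since $W$ is bounded, the $h_i$ span the space. The space is therefore covered by finitely many pointed polyhedral cones, on each of which every $\langle h_i,\cdot\rangle$ is either nonnegative or nonpositive. Let $E$ consist of finitely many nonzero generators of each cone.

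The vector $v'-v$ is a nonnegative combination of linearly independent generators of one cone. Using the first suitable family in a fixed list gives bounded Borel coefficients. After the generators are rescaled, these are at most 1. For $0\le\beta\le\alpha$, the value of $\langle h_i,\cdot\rangle$ at $v+\sum\beta_ee$ lies between its values at $v$ and $v'$. This proves (2.1).

By (2.1), $v$ minimizes a linear form $\ell$ if and only if $\ell(e)\ge0$ for every $e\in E$ such that $v+\beta e\in W$ for some $\beta>0$. This gives the second assertion. □

A test set for a product of polytopes is obtained by taking the union of test sets of the factors, each embedded in its own coordinates.

For the rest of this section, fix a finite family of real analytic curves $\gamma_e:R\to R^d$, $e\in E$. Put $\sigma_e^\mu(t):=\langle\mu,\gamma_e(t)\rangle$. A sequence $\mu^1,\dots,\mu^L$ in $R^d$ is called a *chain* if the sets

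$$
E_0:=E,\qquad E_j:=\{e\in E_{j-1}:\sigma_e^{\mu^j}\equiv0\}
$$

decrease strictly. The elements of $E_{j-1}\setminus E_j$ have *level* $j$. Let $q_j-1$ be the largest order of a zero in $[0,1]$ of the functions $\sigma_e^{\mu^j}$ with $e$ of level $j$. If there is no such zero, let $q_j=1$.

Let $Y_j$ be the span of the values of the curves $\gamma_e$, $e\in E_j$. The vector $\mu^j$ is orthogonal to $Y_j$ but not to $Y_{j-1}$. Hence $L\le d$.

LEMMA 2.2. *Every sequence $(\lambda_\nu)$ in $R^d$ has a subsequence for which there are a chain $\mu^1,\dots,\mu^L$, unit vectors $\mu_\nu^j$ and a constant $c>0$ such that the following hold for all $\nu$.*

(i) *If $e\in E_{j-1}$, then $\sigma_e^{\mu_\nu^j}$ is a positive multiple of $\sigma_e^{\lambda_\nu}$. If $e\in E_L$, then $\sigma_e^{\lambda_\nu}\equiv0$.*

(ii) *If $e$ has level $j$ and $0<\epsilon<1$, then*

$$
\mathrm{meas}\{t\in[0,1]:|\sigma_e^{\mu_\nu^j}(t)|\le c\,\epsilon^{q_j-1}\}\le\epsilon. \tag{2.2}
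$$

PROOF. Suppose that $\mu^1,\dots,\mu^{j-1}$ have been chosen, and project $\lambda_\nu$ orthogonally onto $Y_{j-1}$. If the projection vanishes infinitely often, pass to that subsequence and stop, with $L=j-1$. Otherwise let $\mu_\nu^j$ be the normalized projection, and pass to a subsequence with $\mu_\nu^j\to\mu^j$. Since $\mu^j$ is a unit vector of $Y_{j-1}$, we have $E_j\ne E_{j-1}$. The procedure thus ends, and (i) holds.

Property (ii) follows from the classical sublevel set argument (see Carbery, Christ and Wright (1999)). Let $e$ have level $j$. Cover $[0,1]$ by finitely many compact intervals, on each of which some derivative of $\sigma_e^{\mu^j}$ of order $p\le q_j-1$ has no zero. For large $\nu$, the same derivative of $\sigma_e^{\mu_\nu^j}$ has modulus at least a fixed $c_0>0$ there.

Let $\ell$ be the measure of the part of the set in (2.2) that lies in one such interval. If $p=0$ and $c<c_0$, then $\ell=0$. If $p\ge1$ and $\ell>0$, this part contains $p+1$ points at mutual distances at least $\ell/(p+1)$. The divided difference at these points gives

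$$
c_0/p!\le(p+1)\,c\,\epsilon^{q_j-1}\big((p+1)/\ell\big)^p.
$$

Thus $\ell\le\mathrm{const}\cdot c^{1/p}\epsilon$. Taking $c$ small and discarding finitely many $\nu$ proves (ii). □

A *density* is a measurable map $\alpha:[0,1]\to[0,1]^E$. Put

$$
\|\alpha\|:=\sum_e\int_0^1\alpha_e\,dt,\qquad I(\alpha):=\sum_e\int_0^1\alpha_e\gamma_e\,dt.
$$

We call $\alpha$ *pointed* if $0\le\beta\le\alpha$ and $I(\beta)=0$ imply $\|\beta\|=0$.

LEMMA 2.3. *Suppose that $q_1\cdots q_L\le N$ for every chain. Then there is $C$ such that $\|\alpha\|\le C|I(\alpha)|^{1/N}$ for every pointed density $\alpha$.*

PROOF. We first prove the estimate, with one constant, for all densities that satisfy

$$
\sigma_e^\lambda(t)>0\quad\text{whenever }\alpha_e(t)>0 \tag{2.3}
$$

for some $\lambda$. If there is no such constant, there are pairs $(\alpha_\nu,\lambda_\nu)$ satisfying (2.3) with $\|\alpha_\nu\|>\nu|I(\alpha_\nu)|^{1/N}$. Apply Lemma 2.2 and write $\alpha=\alpha_\nu$. The constants below do not depend on $\nu$.

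By (i), $\alpha_e=0$ for $e\in E_L$, and $\alpha_e\sigma_e^{\mu_\nu^j}\ge0$ for $e\in E_{j-1}$. If $e$ has level $j$, then (2.2) with $\epsilon=\frac12\int\alpha_e\,dt$ gives

$$
\int_0^1\alpha_e\sigma_e^{\mu_\nu^j}dt\ge c\Big(\frac12\int_0^1\alpha_e\,dt\Big)^{q_j}.
$$

Let $m_j$ be the sum of $\int\alpha_e\,dt$ over level $j$, and put $S_j:=|I(\alpha)|+m_1+\dots+m_j$. In $\langle\mu_\nu^j,I(\alpha)\rangle$, the levels below $j$ contribute $O(m_1+\dots+m_{j-1})$ and the levels above $j$ contribute nonnegative terms. Hence $m_j^{q_j}\le C_1S_{j-1}$.

The $S_j$ are uniformly bounded, so $S_j\le C_2S_{j-1}^{1/q_j}$. Iterating, we get $\|\alpha\|\le S_L\le C_3|I(\alpha)|^{1/N}$, a contradiction.

Now let $\alpha$ be pointed. Give $X_0:=E\times[0,1]$ the measure $\alpha_e(t)dt$. Suppose that orthonormal vectors $\lambda^1,\dots,\lambda^j$ have been chosen, and let $X_j$ be the set of $(e,t)$ for which $\gamma_e(t)$ is orthogonal to all of them. If $X_j$ is not null, then

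$$
\{I(\beta):\ 0\le\beta\le\alpha1_{X_j},\ \|\beta\|>0\}
$$

is a nonempty convex subset of $\{\lambda^1,\dots,\lambda^j\}^\perp$ that does not contain 0. By separation, this subspace contains a unit vector $\lambda^{j+1}$ with $\langle\lambda^{j+1},\gamma_e(t)\rangle\ge0$ a.e. on $X_j$.

After at most $d$ steps, $X_j$ is null. Put $\lambda(\eta):=\sum_j\eta^j\lambda^j$. At almost every point of $X_0$ we have $\sigma_e^{\lambda(\eta)}(t)>0$ for all sufficiently small $\eta>0$. Apply the first part to the restriction of $\alpha$ to $\{\sigma^{\lambda(\eta)}>0\}$, and let $\eta\downarrow0$. Dominated convergence gives the result. □

## 3. Trade-off estimates for (LMP)

We begin with any $r\ge1$ functionals $F_1,\dots,F_r$ that satisfy (H2). Define

$$
s:=\begin{cases}\min\{n,r\}&\text{if all }g_i\text{ are affine},\\ n&\text{in general},\end{cases}
\qquad
\rho:=\begin{cases}0&\text{if all }G_i=0,\\ r&\text{in general}.\end{cases} \tag{3.1}
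$$

These choices give four classes of problems.

We first represent the functionals by one affine map. Write $g_i(x)=\max_\kappa(\langle c_{i\kappa},x\rangle+c_{i\kappa}^0)$. Let $F_{i\kappa}$ be $F_i$ with $g_i$ replaced by its $\kappa$-th piece, and let $d$ be the number of pairs $(i,\kappa)$. For affine $g_i$ we take $d=r$.

Choose $M>0$ with $|F_{i\kappa}|\le M/2$ on $\Omega$ and $\phi_i\le M$ on $U$. Let $W$ be the following polytope of points $v=(u,y,\xi,z)$:

$$
W:=\{(u,y)\in U\times R^\rho:\ \phi_i(u)\le y_i\le M\}\times D\times[0,M]^d.
$$

For $(x,\chi)\in R^m\times R^\rho$, define

$$
\hat A(x,\chi):=(Ax,(\langle a_i,x\rangle)_i),\qquad \hat C(x,\chi):=(\langle c_{i\kappa},x\rangle+\chi_i)_{i,\kappa}.
$$

If $\rho=0$, the variables $y$ and $\chi$ are omitted. Put $\hat Bv:=(Bu,y)$ and

$$
\Gamma(t)v:=\hat C\exp((1-t)\hat A)\hat Bv+\hat C\exp(\hat A)(\xi,0)+z.
$$

A measurable map $v:[0,1]\to W$ determines the process $w(v)\in\Omega$ with control $u$ and initial state $\int_0^1\xi\,dt$. By variation of constants, there is a fixed $f\in R^d$ such that $T(v):=f+\int_0^1\Gamma(t)v(t)dt$ satisfies

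$$
T(v)_{i\kappa}=F_{i\kappa}(w(v))+\int_0^1(y_i-\phi_i(u)+z_{i\kappa})dt\ \ge\ F_{i\kappa}(w(v)). \tag{3.2}
$$

Conversely, for $w\in\Omega$ and a constant $z\in[0,M]^d$, we call $v=(u,\phi(u),x(0),z)$ the *lift of $w$ with slack $z$*. It satisfies $w(v)=w$ and $T(v)_{i\kappa}=F_{i\kappa}(w)+z_{i\kappa}$.

Let $E$ be a union of test sets of the factors of $W$, using $\{\pm M\}$ for each interval $[0,M]$. We apply Section 2 to the curves $\gamma_e(t):=\Gamma(t)e$. If $e$ belongs to the first factor, then $\gamma_e(t)=\hat C\exp((1-t)\hat A)\hat Be$. Otherwise $\hat Be=0$ and $\gamma_e$ is constant.

The next lemma shows that the levels of a chain must share the dimensions of the state space.

LEMMA 3.1. *Every chain satisfies $\sum_j(q_j-1)\le m$ and $q_1\cdots q_L\le N(m,s,\rho)$.*

PROOF. Let $V_j\subset R^{m+\rho}$ be the smallest $\hat A$-invariant subspace containing the vectors $\hat Be$, $e\in E_j$. Fix $j$ with $p:=q_j-1\ge1$, and put $\ell:=\langle\mu^j,\hat C\,\cdot\,\rangle$. Differentiating the identities $\sigma_e^{\mu^j}\equiv0$, $e\in E_j$, shows that $\ell$ vanishes on $V_j$.

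For some $e$ of level $j$, the function $\sigma_e^{\mu^j}$ has a zero $t_0$ of order $p$. It is not constant, so $e$ belongs to the first factor. The vector $\omega:=\exp((1-t_0)\hat A)\hat Be$ lies in $V_{j-1}$, and

$$
\ell(\hat A^i\omega)=0\quad(0\le i<p),\qquad \ell(\hat A^p\omega)\ne0.
$$

It follows that $\omega,\hat A\omega,\dots,\hat A^p\omega$ are independent modulo $V_j$. Indeed, if $\sum_{i\le i_0}\beta_i\hat A^i\omega\in V_j$ with $i_0\le p$, then applying $\ell\circ\hat A^{p-i_0}$ gives $\beta_{i_0}=0$. The last $p$ of these vectors lie in $\hat AV_{j-1}$, and $\hat AV_j\subset V_j$. Therefore

$$
\dim V_{j-1}-\dim V_j\ge q_j,\qquad \dim\hat AV_{j-1}-\dim\hat AV_j\ge q_j-1. \tag{3.3}
$$

Let $h$ be the number of levels with $q_j\ge2$. Since $\operatorname{rank}\hat A\le m$, summing (3.3) over these levels gives

$$
\sum_j(q_j-1)\le m,\qquad \sum_{q_j\ge2}q_j\le m+\min\{h,\rho\}.
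$$

It remains to show that $h\le s$. The space $\hat AV_j$ is the invariant subspace generated by $\mathrm{span}\{\hat A\hat Be:e\in E_j\}$. By (3.3), this span decreases strictly at each of the $h$ levels. Since $\hat A\hat Bv$ depends only on $u$, we get $h\le n$. If the $g_i$ are affine, then also $h\le L\le d=r$. □

THEOREM 3.2. *Assume (H1) and (H2) for $F_1,\dots,F_r$, and let $N=N(m,s,\rho)$ with $s,\rho$ as in (3.1). There is $C$ such that*

$$
\mathrm{dist}(w,S(\zeta))\le C\Big(\max_i(F_i(w)-\zeta_i)^+\Big)^{1/N}
$$

*for all $w\in\Omega$ and all $\zeta\in R^r$ for which $S(\zeta):=\{w'\in\Omega:F_i(w')\le\zeta_i\text{ for all }i\}$ is nonempty.*

PROOF. Replacing $\zeta_i$ by $\min\{\zeta_i,M/2\}$ changes neither side, so we may assume $\zeta_i\le M/2$. Put $\delta:=\max_i(F_i(w)-\zeta_i)^+$ and take $\bar w\in S(\zeta)$.

Let $\bar v$ be the lift of $\bar w$ with slack $\zeta_i-F_{i\kappa}(\bar w)$, and let $v$ be the lift of $w$ with slack $(\zeta_i-F_{i\kappa}(w))^+$. Then $T(\bar v)_{i\kappa}=\zeta_i$ and $|T(v)-T(\bar v)|\le\sqrt d\,\delta$.

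By (2.1), $v-\bar v=\sum_e\alpha_ee$ for a density $\alpha$, and $I(\alpha)=T(v)-T(\bar v)$. The densities $\beta\le\alpha$ with $I(\beta)=0$ form a nonempty weakly compact subset of $L^2$. Choose one with $\|\beta\|$ maximal. Then $\alpha-\beta$ is pointed, and Lemmas 2.3 and 3.1 give

$$
\|\alpha-\beta\|\le C_1|I(\alpha)|^{1/N}\le C_2\delta^{1/N}.
$$

By (2.1), $v':=\bar v+\sum_e\beta_ee$ takes values in $W$. Since $T(v')=T(\bar v)$, (3.2) gives $w(v')\in S(\zeta)$. Finally,

$$
\|w-w(v')\|\le2\|v-v'\|_{L^1}\le2\max_e|e|\,\|\alpha-\beta\|. \qquad\square
$$

We can now measure the failure of proper efficiency.

THEOREM 3.3. *Assume (H1) and (H2). Let $N=N(m,s,\rho)$, where $s,\rho$ are given by (3.1) with $r=k-1$, and the conditions in (3.1) refer to all $k$ objectives. There is $C$ such that every efficient solution $w_*$ of $(LMP)$ satisfies*

$$
\mathrm{gain}(w_*,w)\le C\,\mathrm{loss}(w_*,w)^{1/N}\quad\text{for all }w\in\Omega. \tag{3.4}
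$$

*The exponent cannot be increased. For all $m,n\ge1$ and $k\ge2$, each of the four classes contains a problem with an efficient solution $w_*$ and processes $w_\theta$ such that*

$$
F(w_*)=0,\qquad F(w_\theta)=(\theta^N,0,\dots,0,-\theta)\quad(0\le\theta\le1). \tag{3.5}
$$

PROOF. [Estimate] Fix $i$. Apply Theorem 3.2 to the $k-1$ functionals $F_j$, $j\ne i$, with $\zeta_j=F_j(w_*)$. Efficiency implies $F_i\ge F_i(w_*)$ on $S(\zeta)$. Hence

$$
F_i(w_*)-F_i(w)\le\mathrm{Lip}(F_i)\,\mathrm{dist}(w,S(\zeta))\le C\,\mathrm{loss}(w_*,w)^{1/N},
$$

with $C$ independent of $w_*$ and $w$.

[Sharpness] Let $q_1,\dots,q_h$ attain the maximum that defines $N$. If $N=1$, which happens only for $m=1$ and $\rho=0$, take $h=q_1=1$. Put $d_j:=q_j-1$ for $j\le\min\{h,\rho\}$, and $d_j:=q_j$ otherwise. Then $\sum d_j\le m$ and $h\le n$. Take $h$ independent chains of integrators

$$
\dot x_{j,1}=u_j\in[0,1],\qquad \dot x_{j,i}=x_{j,i-1}\quad(2\le i\le d_j),\qquad x(0)=0,
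$$

and add unused states and controls if necessary. Define $Q_0:=0$ and

$$
Q_j:=x_{j,1}(1)=\int_0^1u_j\,dt,\qquad P_j:=q_j\int_0^1(1-t)^{q_j-1}u_j\,dt,\qquad R_j:=P_j-Q_{j-1}.
$$

We have $P_j=q_j!\int_0^1x_{j,d_j}dt$ for $j\le\min\{h,\rho\}$, and $P_j=q_j!\,x_{j,d_j}(1)$ otherwise. With $h':=\min\{h,k-1\}$, set

$$
F_1:=P_1+\sum_{j=h'+1}^hR_j^+,\qquad F_j:=R_j\quad(2\le j\le h'),\qquad F_k:=-Q_h,
$$

and let any remaining objectives be zero.

For $j>h'$, $R_j$ depends only on $x(1)$, so (H2) holds. In the classes with affine $g_i$ we have $h'=h$, and no positive parts occur. If $\rho=0$, all the costs are terminal. Thus the problem belongs to the required class.

Let $w_*$ be the zero process. If $F(w)\le0$, then $P_1=0$ and $R_j\le0$ for all $j$. This forces $u_1=0$, then $u_2=0$, and so on. Hence $F(w)=0$, and $w_*$ is efficient.

Finally, put $\theta_h:=\theta$ and $\theta_{j-1}:=\theta_j^{q_j}$, and let $u_j$ be the indicator function of $[1-\theta_j,1]$. Then $Q_j=\theta_j$ and $P_j=\theta_{j-1}$ for $j\ge1$. This gives (3.5). □

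REMARK. Inequality (3.4) implies efficiency. So the exact penalty characterization of proper efficiency in Shao and Tsujioka (2000, Lemma 2.1) becomes a characterization of efficiency for $(LMP)$ if the penalty is taken to be $\mathrm{loss}^{1/N}$. Since $C$ does not depend on $w_*$, the efficient set is also closed in $\Omega$.

Now add constraints $\bar F_j(w)\le0$, $j=1,\dots,l$, where the $\bar F_j$ also satisfy (H2). Call this problem $(\overline{LMP})$. No Slater condition is assumed.

COROLLARY 3.4. *Theorem 3.3, including its sharpness, holds for the admissible processes of $(\overline{LMP})$, with $r=k+l-1$ and with the conditions in (3.1) referring to all $k+l$ functionals.*

PROOF. For the estimate, include the $\bar F_j$, with right-hand side 0, in the application of Theorem 3.2. For sharpness, take the example with $k+l$ objectives and turn $l$ of $F_2,\dots,F_{k+l-1}$ into constraints. By (3.5), the processes $w_\theta$ remain admissible. □

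## 4. Approximation by Kuhn-Tucker solutions

We first allow nonsmooth terminal costs. The upper bound uses the augmented Tchebycheff scalarization of Steuer and Choo (1983). Minimizers exist below because the functionals are convex and continuous on a weakly compact convex set of pairs $(x(0),u)\in R^m\times L^2$.

THEOREM 4.1. *Assume (H1) and (H2), and let $N=N(m,n,k-1)$. There is $C$ such that*

$$
\mathrm{dist}(F(w_*),F(\Omega_\tau))\le C\tau^{1/(N-1)}
$$

*for every efficient $w_*$ and every $\tau\in(0,1]$. For all $m,n\ge1$ and $k\ge2$, there are a problem and an efficient $w_*$ for which this distance is at least $\frac12(\tau/2)^{1/(N_1-1)}$ for every $\tau$, where $N_1=N(m,n,1)$. In particular, the exponent is optimal for $k=2$.*

PROOF. [Estimate] Since $F$ is bounded and $\Omega_1\neq\emptyset$, we may assume $\tau\le1/2$. Put

$$
f_j:=F_j-F_j(w_*)+2\tau\sum_i(F_i-F_i(w_*)),
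$$

and let $w$ minimize $\max_jf_j$ on $\Omega$. By convexity and separation, $w$ minimizes $\sum\mu_jf_j$ for some $\mu\ge0$ with $\sum\mu_j=1$. The resulting weights on the objectives are $\mu_j+2\tau$. Since $2\tau/(1+2\tau)\ge\tau$, we have $w\in\Omega_\tau$.

Write $\Delta:=\mathrm{gain}(w_*,w)$ and $\delta:=\mathrm{loss}(w_*,w)$. Efficiency gives $\delta=\max_j(F_j(w)-F_j(w_*))$. Hence $\max_jf_j(w)\le0$ implies $\delta\le2k\tau\Delta$. By (3.4), $\Delta^N\le2kC^N\tau\Delta$. Thus both $\Delta$ and $\delta$ are $O(\tau^{1/(N-1)})$, uniformly in $w_*$.

[Lower bound] Consider any problem in which $F_1\ge0$ and all objectives other than $F_1$ and $F_k$ vanish. Suppose that some process has $F_1=\delta$ and $F_k=-\theta$. Each $w\in\Omega_\tau$, with its weights $\lambda$, then satisfies $\lambda_kF_k(w)\le\lambda_1\delta-\lambda_k\theta$. Therefore

$$
-F_k(w)\ge\theta-\delta/\tau\quad\text{for all }w\in\Omega_\tau. \tag{4.1}
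$$

Take the two-objective example of Theorem 3.3 in the general class, and insert $k-2$ zero objectives. Then use (4.1) with $\theta=(\tau/2)^{1/(N_1-1)}$ and $\delta=\theta^{N_1}$. □

For affine terminal costs, the number $N$ in Theorem 3.3 can still be $2^m$. Nevertheless the approximation rate is much better than Theorem 4.1 suggests. The orders along a chain multiply in the trade-off estimate, but they add in the size of the weights.

THEOREM 4.2. *Assume (H1) and (H2), and let all $g_i$ be affine. There is $C$ such that*

$$
\mathrm{dist}(w_*,\Omega_\tau)\le C\tau^{1/m} \tag{4.2}
$$

*for every efficient $w_*$ and every $\tau\in(0,1]$. For all $m,n\ge1$ and $k\ge2$ the exponent is optimal, even for the distance between objective values.*

PROOF. [Estimate] Use the construction of Section 3 with $r=d=k$. We claim that there is $c_*>0$ with the following property.

(W): For every $\lambda$ with positive components and every $\epsilon\in(0,1)$, there is $\lambda'$ with $\min\lambda_i'\ge c_*\epsilon^m\max\lambda_i'>0$ such that, outside a set of times of measure at most $|E|\epsilon$, the functions $\sigma_e^{\lambda'}$ and $\sigma_e^\lambda$ have the same sign for all $e\in E$.

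Suppose not, and let $(\lambda_\nu,\epsilon_\nu)$ violate (W) for $c_*=1/\nu$. Apply Lemma 2.2. Let $R$ bound all $|\gamma_e|$ on $[0,1]$, and put $c_1:=\min\{1/2,c/(4R)\}$. Writing $\epsilon=\epsilon_\nu$, define

$$
\eta_1:=1,\qquad \eta_{j+1}:=c_1\epsilon^{q_j-1}\eta_j,\qquad \lambda':=\sum_{j=1}^L\eta_j\mu_\nu^j.
$$

If $e\in E_L$, then both $\sigma_e^{\lambda_\nu}$ and $\sigma_e^{\lambda'}$ vanish identically, by Lemma 2.2(i).

Let $e$ have level $j$. In the sum $\sigma_e^{\lambda'}=\sum_i\eta_i\sigma_e^{\mu_\nu^i}$, all terms with $i\le j$ have the sign of $\sigma_e^{\lambda_\nu}$. Outside a set of measure at most $\epsilon$, the $j$-th term has modulus greater than $c\epsilon^{q_j-1}\eta_j$. The later terms have total modulus at most $2R\eta_{j+1}\le\frac c2\epsilon^{q_j-1}\eta_j$. Outside this set the signs therefore agree, and

$$
|\sigma_e^{\lambda'}|\ge\tfrac c2\epsilon^{q_j-1}\eta_j\ge\tfrac c2c_1^L\epsilon^m. \tag{4.3}
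$$

The last inequality uses $\sum(q_i-1)\le m$, from Lemma 3.1.

For the test vector $e=+M$ of the $i$-th slack variable, $\sigma_e^\mu$ is the constant $M\mu_i$. Since $\lambda_\nu$ has positive components, $e\notin E_L$. Thus (4.3) gives $M\lambda_i'\ge\frac c2c_1^L\epsilon^m$. As $|\lambda'|\le2$, this contradicts the choice of $(\lambda_\nu,\epsilon_\nu)$ for large $\nu$. So (W) holds.

Suppose next that $w_*$ minimizes $\sum\lambda_iF_i$ with all $\lambda_i>0$. Since $\Omega$ is bounded, it suffices to consider $\tau<c_*$. Take $\lambda'$ from (W) with $\epsilon=(\tau/c_*)^{1/m}$.

By (3.2), the lift $v$ of $w_*$ with zero slack minimizes $\langle\lambda,T(\cdot)\rangle$. Hence $v(t)$ minimizes $\langle\lambda,\Gamma(t)\,\cdot\,\rangle$ on $W$ a.e. By Lemma 2.1, it also minimizes $\langle\lambda',\Gamma(t)\,\cdot\,\rangle$ outside the exceptional set in (W). On that set, replace $v(t)$ by the first minimizing vertex in a fixed list, and call the result $v'$.

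By (3.2), $w(v')$ minimizes $\sum\lambda_i'F_i$, so $w(v')\in\Omega_\tau$. Moreover $\|w_*-w(v')\|\le2|E|\epsilon\operatorname{diam}W$. This proves (4.2) for such $w_*$, with a constant independent of $\lambda$.

Finally, let $w_*$ be any efficient solution. Theorem 4.1 gives $w_\nu\in\Omega_{1/\nu}$ with $F(w_\nu)\to F(w_*)$. Theorem 3.2, with $\zeta=F(w_\nu)$, then gives $w_\nu'\to w_*$ with $F(w_\nu')\le F(w_\nu)$. Thus $w_\nu'\in\Omega_{1/\nu}$, and (4.2) holds for $w_\nu'$. Letting $\nu\to\infty$ proves it for $w_*$.

[Sharpness] Take the two-objective example of Theorem 3.3 with affine $g_i$ and $\rho=1$. Here $N=N(m,1,1)=m+1$. Insert $k-2$ zero objectives and apply (4.1) with $\theta=(\tau/2)^{1/m}$. This gives $-F_k\ge\frac12(\tau/2)^{1/m}$ on $\Omega_\tau$. □

## 5. Problems with no power estimate

Time-invariance is clearly needed. For $\dot x=e^{-1/t}u$, $u\in[0,1]$, $x(0)=0$ and $F=(x(1),-\int u\,dt)$, the zero process is efficient, but a gain $\theta$ is available at a loss below $e^{-1/\theta}$.

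The restriction on $G_i$ in (H2) is also needed, even when all data are constant and polyhedral. The following example forces a chattering control, in the spirit of the state-constrained example of Robbins (1980). Each cycle of this control allows a perturbation to grow to about its square root.

THEOREM 5.1. *There is a problem satisfying (H1), with $m=8$, $k=2$, linear terminal costs and convex piecewise affine running costs, that has an efficient solution $w_*$ with the following properties. There are processes $w_\nu$ with losses $\delta_\nu\downarrow0$, and numbers $\tau_\nu\downarrow0$, such that*

$$
\mathrm{gain}(w_*,w_\nu)\ge(\log_2(1/\delta_\nu))^{-3},\qquad \mathrm{dist}(F(w_*),F(\Omega_{\tau_\nu}))\ge(\log_2(1/\tau_\nu))^{-3}.
$$

PROOF. The controls are $u_1,u_2\in[-1,1]$ and $\omega_0,\omega_1,\omega_2\ge0$ with $\sum\omega_i=1$. With the indices of $z$ and $\omega$ taken modulo 3, the system is

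$$
\ddot z_i=8\omega_i-6\omega_{i-1}+\omega_{i-2},\qquad \dot y_1=u_1,\qquad \dot y_2=u_2.
$$

At $t=0$ we prescribe $(z_0,\dot z_0)=(1,-4)$, $(z_1,\dot z_1)=(\frac12,1)$, $(z_2,\dot z_2)=(0,0)$ and $y=0$. The objectives are $F_2:=-y_2(1)$ and

$$
F_1:=\int_0^1\Big(\sum_iz_i^-+y_1^-+y_2^-+(u_2+y_1-2+2\omega_0)^++(u_1+u_2-2\omega_0)^+\Big)dt.
$$

Let $t_j:=1-2^{-j}$ and $J_j:=[t_j,t_{j+1}]$. The length of $J_j$ is $h_j=2^{-j-1}$. If $\omega_j=1$ on $J_j$ for each $j$, then induction gives, at $t=t_j+\theta\in J_j$,

$$
z_j=4(h_j-\theta)^2,\qquad z_{j+1}=2h_j^2+2h_j\theta-3\theta^2,\qquad z_{j+2}=\theta^2/2. \tag{5.1}
$$

These functions are nonnegative. With this $\omega$ and $u=0$, we obtain a process $w_*$ with $F(w_*)=0$.

[Efficiency] Suppose that $F_1(w)=0$, so that $z\ge0$ and $y\ge0$. If $z$ and $\dot z$ agree with (5.1) at $t_j$, then

$$
0\le z_j(t_{j+1})=\int_{J_j}(t_{j+1}-t)(\ddot z_j-8)dt.
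$$

We have $\ddot z_j\le8$, with equality only when $\omega_j=1$. Hence $\omega_j=1$ a.e. on $J_j$. By induction, this holds for every $j$.

The last two terms of $F_1$ now give $\dot y_2\le-y_1$ on $J_j$ if $3$ divides $j$, and $\dot y_1+\dot y_2\le0$ on $J_j$ otherwise. In either case, a nonnegative $y$ that vanishes at $t_j$ vanishes on $J_j$. Thus $y\equiv0$ and $w=w_*$. Since $F_1\ge0$, the process $w_*$ is efficient.

[Lower bounds] Fix $\nu\ge1$ and put $b_j:=2^{1-(3\nu+3)2^{\nu-j}}$ for $0\le j\le\nu$. For $1\le j\le\nu$ we have

$$
b_j^2/2=b_{j-1},\qquad b_j\le b_\nu=2^{-3\nu-2}\le h_{3j+1}.
$$

Keep $\omega$ as in $w_*$, and let $u=0$ except on the following intervals.

- On $J_0$, take $u=(0,2b_0)$. This brings $y$ to $(0,b_0)$.
- For $1\le j\le\nu$, take $u=(1,-y_1)$ during the last $b_j$ units of time in $J_{3j}$. This moves $y$ from $(0,b_{j-1})$ to $(b_j,0)$.
- For $1\le j\le\nu$, take $u=(-1,1)$ during the first $b_j$ units of time in $J_{3j+1}$. This moves $y$ to $(0,b_j)$.

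The integrand of $F_1$ equals $2b_0$ on $J_0$ and vanishes afterwards. The resulting process therefore has $F(w_\nu)=(b_0,-b_\nu)$.

Put $\delta_\nu:=b_0$ and $\tau_\nu:=2b_0/b_\nu$. By (4.1), whose proof does not use (H2), we have $-F_2\ge b_\nu/2=2^{-3(\nu+1)}$ on $\Omega_{\tau_\nu}$. Finally,

$$
\log_2(1/\delta_\nu)\ge\log_2(1/\tau_\nu)=(3\nu+3)(2^\nu-1)-1\ge2^{\nu+1}.
$$

Both estimates follow. □

## References

Arrow, K. J., Barankin, E. W. and Blackwell, D. (1953). Admissible points of convex sets, in *Contributions to the Theory of Games II*, Princeton University Press, 87-91.

Bednarczuk, E. M. (2007). Stability analysis for parametric vector optimization problems, *Dissertationes Math.*, **442**.

Borwein, J. M. and Wolkowicz, H. (1981). Regularizing the abstract convex program, *J. Math. Anal. Appl.*, **83**, 495-530.

Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates, *J. Amer. Math. Soc.*, **12**, 981-1015.

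Colombo, G. and Nguyen, K. T. (2013). On the minimum time function around the origin, *Math. Control Relat. Fields*, **3**, 51-82.

Geoffrion, A. M. (1968). Proper efficiency and the theory of vector maximization, *J. Math. Anal. Appl.*, **22**, 618-630.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49**, 263-265.

Isermann, H. (1974). Proper efficiency and the linear vector maximum problem, *Oper. Res.*, **22**, 189-191.

Lindstrom, S. B., Lourenço, B. F. and Pong, T. K. (2023). Error bounds, facial residual functions and applications to the exponential cone, *Math. Program.*, **200**, 229-278.

Nishijima, M., Li, G. and Lourenço, B. F. (2026). Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness, arXiv:2608.09013.

Olech, C. (1966). Extremal solutions of a control system, *J. Differential Equations*, **2**, 74-101.

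Quincampoix, M. and Veliov, V. M. (2013). Metric regularity and stability of optimal control problems for linear systems, *SIAM J. Control Optim.*, **51**, 4118-4137.

Robbins, H. (1980). Junction phenomena for optimal control with state-variable inequality constraints of third order, *J. Optim. Theory Appl.*, **31**, 85-99.

Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and its Applications*, University of North Carolina Press, 104-127.

Shao, Y.-H. and Tsujioka, K. (2000). On proper-efficiency for nonsmooth multiobjective optimal control problems, *Bull. Inform. Cybernet.*, **32**, 139-155.

Steuer, R. E. and Choo, E.-U. (1983). An interactive weighted Tchebycheff procedure for multiple objective programming, *Math. Program.*, **26**, 326-344.

Sturm, J. F. (2000). Error bounds for linear matrix inequalities, *SIAM J. Optim.*, **10**, 1228-1248.

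Veliov, V. M. (1987). On the convexity of integrals of multivalued mappings: applications in control theory, *J. Optim. Theory Appl.*, **54**, 541-563.
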